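# Adaptive KNN Classification Beyond Second Order Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Known worst case guarantees for nearest neighbor voting stop improving once the regression function has two derivatives. We show that the tuning free adaptive kNN classifier of Zhao and Lai keeps improving. Under regularity and tail conditions on the feature density, we determine its worst case excess risk, up to logarithmic factors, for every Hölder smoothness $s\ge2$ and margin exponent $\alpha\le1/s$. For Gaussian features in $\mathbb R^d$ and no margin condition, the rate is $N^{-\min\{s/(2s+d),\,3/(d+4)\}}$. In this setting, an unweighted vote is therefore nearly minimax optimal for every $s\ge 2$ if $d\le2$, and for $2\le s\le3d/(d-2)$ if $d\ge3$. No rule that is monotone and odd in the labels, and sees the training features only through their distances to the test point, has a better exponent. If nonnegative weights are chosen from these distances without the labels, the exponent is at most $3/(d+6)$.

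## 1 Introduction

The k Nearest Neighbor (kNN) classifier predicts a label by a vote among nearby training samples. Its accuracy is usually described by the Hölder smoothness $s$ of the regression function $\eta$ and a margin exponent $\alpha$. Given $N$ samples in dimension $d$, with a density bounded above and below on a regular support, local polynomial classifiers attain the excess risk $N^{-s(1+\alpha)/(2s+d)}$. This rate is minimax optimal for $\alpha s\le d$ (Yang 1999; Audibert and Tsybakov 2007). Nearest neighbor voting is known to attain it for $s\le1$, and for $s\le2$ if the density is also smooth (Kohler and Krzyżak 2007; Chaudhuri and Dasgupta 2014; Zhao and Lai 2019). These analyses stop at two because an average over a ball of radius $r$ has a bias of order $r^2$, however smooth $\eta$ is. Nearest neighbor methods for larger $s$ therefore cancel the bias with negative weights (Samworth 2012; Okuno and Shimodaira 2020).

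Another line of work keeps the vote and lets $k$ vary with the test point. In (Gadat, Klein, and Marteau 2016; Zhao and Lai 2019; Cannings, Berrett, and Samworth 2020), $k$ is determined by the feature density. In (Balsubramani et al. 2019; Zhao and Lai 2021), it is determined by the labels: neighbors are added until their vote is significant. Zhao and Lai (2021) proved that their rule attains the known rates up to second order smoothness without tuning. They also obtained a faster rate for certain symmetric distributions, and a related phenomenon occurs with a fixed $k$ (Yang and Zhang 2025). These results leave open how much smoothness a vote can exploit, and whether choosing $k$ from the labels gives a better rate on the standard smoothness classes.

In this paper, we answer both questions for $\alpha s\le1$. Consider first a smooth positive density on the torus, $s\ge2$, and no margin condition. The worst case excess risk of the adaptive classifier is then

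$$N^{-\frac{s}{2s+d}}+N^{-\frac{3}{d+4}},$$

up to logarithmic factors. The first term is the minimax rate. It dominates for every $s$ if $d\le2$, for $s\le9$ if $d=3$, and for $s\le6$ if $d=4$. The second term is unavoidable for every monotone, odd, distance based rule, even one designed with knowledge of the distribution. In contrast, when $s>3$, the best rate of a vote whose weights depend on the distances but not on the labels is exactly $N^{-3/(d+6)}$. Thus using the labels gains a power of $N$ in every dimension. Our results for the adaptive classifier also cover densities with tails, such as Gaussian and Laplace, and rough densities on a cube.

The bias of the vote is not cancelled. We show instead that it can change the sign of the vote only in a thin layer. The use of large cells away from such a layer is familiar from dyadic decision trees (Scott and Nowak 2006), where the size of the decision boundary is assumed. Here it must be derived from the smoothness of $\eta$, whose zero set can be any closed set. Under smoothness assumptions, the analysis of trees in (Binev et al. 2014) reaches $s\le1$, or $s\le2$ with decorated leaves. Our proof borrows a slowly varying scale in the manner of (Fefferman and Phong 1978), the classical sublevel set estimate (Carbery, Christ, and Wright 1999), and the pointwise concentration argument of (Balsubramani et al. 2019; Zhao and Lai 2021).

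Section 2 defines the classifiers, and Section 3 gives a general bound on the layer. Section 4 derives the exact rate of the adaptive classifier, and Section 5 treats weights that ignore the labels. Examples and conclusions follow in Sections 6 and 7. All proofs are in the appendix.

## 2 The Adaptive Method and Other Voting Rules

Let $(X_i,Y_i)$, $i=1,\ldots,N$, be i.i.d. copies of $(X,Y)$, in which $Y\in\{-1,1\}$ and $X$ has density $f$ on $\mathcal X$. The space $\mathcal X$ is $[0,1]^d$, $\mathbb R^d$, or the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, with the Euclidean distance. Write

$$\eta(x)=\mathbb E[Y\mid X=x],\qquad \eta(B)=\mathbb E[Y\mid X\in B],$$

and let $B(x,r)$ be the open ball. The excess risk of a classifier $g$, averaged over the training set, is

$$R-R^*=\mathbb E\big[|\eta(X)|\,\mathbf 1(g(X)\ne\operatorname{sign}\eta(X))\big].$$

For a test point $x$, let $T_1<\cdots<T_N$ be its distances to the training features, and let $Y^{(1)},\ldots,Y^{(N)}$ be the corresponding labels. Put $S_k=\sum_{i\le k}Y^{(i)}$. We study the algorithm of (Zhao and Lai 2021) with $k_{max}=N$.

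**Algorithm 1 (adaptive kNN).** Find the smallest $k\le N$ such that $|S_k|>\sqrt k\ln N$, and return $\operatorname{sign}S_k$. If there is no such $k$, toss a fair coin.

We compare it with two families of classifiers.

**Voting rules.** A voting rule predicts $+1$ with a probability $\pi(x,T_1,\ldots,T_N;y)$, in which $y=(Y^{(1)},\ldots,Y^{(N)})$. We require that $\pi$ is nondecreasing in each label, and that replacing $y$ by $-y$ replaces $\pi$ by $1-\pi$. Algorithm 1 is a voting rule, since raising a label cannot decrease any $S_k$. The same holds for any other symmetric stopping boundary.

**Linear voting rules.** A linear voting rule returns $\operatorname{sign}\sum_iw_iY^{(i)}$, with ties broken by a fair coin, in which $w_i\ge0$ and $\sum_iw_i=1$. The weights may depend on $x$, the distances, $f$, the parameters of the class, and independent randomness such as an unlabeled sample. They may not depend on the labels or on $\eta$. This family contains the standard kNN classifier and the three density based methods cited in Section 1.

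## 3 General Bound

We assume that the features satisfy one of the following conditions. The number $q$ is the order of the bias of a ball average.

**(F1)** $\mathcal X=[0,1]^d$ and $1/K\le f\le K$. In this case, $q=1$.

**(F2)** $\mathcal X$ is $\mathbb R^d$ or $\mathbb T^d$, $0<f\le K$, $f$ is locally Lipschitz, and $|\nabla\ln f|\le K(1+|\ln f|)$ almost everywhere. In this case, $q=2$.

Fix $s\ge q$ and let $m=\lceil s\rceil-1$. For a symmetric $j$-linear form, $|\cdot|$ denotes its largest absolute value at $(v,\ldots,v)$ over unit vectors $v$. We assume that $\eta:\mathbb R^d\to[-1,1]$, periodic in the case of the torus, satisfies

$$|D^j\eta(x)|\le L\quad(0\le j\le m),\qquad |D^m\eta(x)-D^m\eta(y)|\le L|x-y|^{s-m}.\tag{1}$$

Define

$$\lambda(x)=\max_{0\le j\le m}\left(\frac{|D^j\eta(x)|}{L}\right)^{\frac1{s-j}}\in[0,1],$$

and, if $\eta(x)\ne0$,

$$\rho(x)=\sup\Big\{r\le\tfrac14:\ |\eta(B(x,r'))-\eta(x)|\le\tfrac12|\eta(x)|\ \text{ for all }0<r'\le r\Big\}.$$

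The length $\lambda(x)$ is the scale below which $\eta$ resembles a nonzero polynomial near $x$. The length $\rho(x)$ is the radius up to which the vote is reliable. It is a two sided version of the radius used in (Zhao and Lai 2021).

**Theorem 1.** *Assume (F1) or (F2), $s\ge q$, and (1). There is a constant $C_0=C_0(d,s,L,K)\ge1$ with the following property. Let $\varphi,\ell,a,r>0$ satisfy $a\ge C_0r^s$, put $\Lambda=1+|\ln\varphi|$, and define*

$$A=\{x\in\mathcal X:\ \varphi\le f(x)<2\varphi,\ \ \ell\le\lambda(x)<2\ell,\ \ a\le|\eta(x)|<2a,\ \ \rho(x)<r\},$$

$$M(\varphi,\ell)=\mathrm P\big(f(X)\le C_0\varphi,\ \ \ell/C_0\le\lambda(X)\le C_0\ell\big).$$

*Then $A$ is empty unless*

$$r\le\ell\quad\text{and}\quad a\le C_0\Lambda\,r^q\ell^{s-q},\tag{2}$$

*and in all cases*

$$\mathrm P(X\in A)\le C_0\Lambda\,\frac r\ell\,M(\varphi,\ell).\tag{3}$$

Inequality (2) is a local form of the usual bias bound. The improvement comes from the factor $r/\ell$ in (3). Above the level $r^s$, a ball of radius $r$ is unreliable on a fraction of at most about $r/\ell$ of each cell of side $\ell$. No margin or tail condition is needed for this.

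## 4 Convergence Rate with Assumptions

We now add the following assumptions.

**(a) Margin.** $\mathrm P(0<|\eta(X)|<t)\le C_at^\alpha$ for all $t>0$, in which $0\le\alpha\le1/s$. The case $\alpha=0$, $C_a\ge1$ imposes no restriction.

**(b) Tail.** If $\mathcal X=\mathbb R^d$, then for some $\beta\in(0,\infty)$, $\mathrm P(f(X)\le t)$ is of order $t^\beta$ as $t\to0$, up to powers of $\ln(1/t)$. On the cube and the torus, $f$ is bounded away from zero and we set $\beta=\infty$.

Fix $f$, and let $\mathcal P$ be the set of all $\eta$ satisfying (1) and (a). The worst case excess risk is

$$\mathcal E(g)=\sup_{\eta\in\mathcal P}(R-R^*).$$

Constants may depend on $f,d,s,\alpha,L,C_a$, and a tilde hides powers of $\ln N$. In lower bounds, $N$ is large, and $C_a$ is assumed to exceed a constant depending on $f,d,s,\alpha,L$. Define

$$\theta=\min\left\{\beta,\ \frac{s(1+\alpha)}{2s+d+\alpha s/\beta}\right\},\qquad \sigma=\frac{q+1}{2q+d}.$$

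### Convergence Rate of the Adaptive Classifier

**Theorem 2.** *Assume (F1) or (F2), (b), $s\ge q$ and $0\le\alpha\le1/s$. Then Algorithm 1 satisfies*

$$\mathcal E(g)=\tilde{\mathcal O}\big(N^{-\theta}+N^{-\sigma}\big).$$

At $s=2$, $\theta$ is the exponent in Theorem 3 of (Zhao and Lai 2021). The same algorithm, which uses none of $s,\alpha,\beta$, thus continues to follow the minimax exponent until it reaches $\sigma$.

### Lower Bounds

**Theorem 3.** *Under the assumptions of Theorem 2, the following statements hold.*

1. *Every classifier, even one that knows $f$, has $\mathcal E(g)=\tilde\Omega(N^{-\theta})$.*
2. *For each large $N$, there is an $\eta\in\mathcal P$ for which every voting rule has $R-R^*\ge cN^{-\sigma}$.*
3. *If $d\ge2$, there is a single infinitely differentiable $\eta\in\mathcal P$ for which every voting rule has $R-R^*\ge cN^{-\sigma}/\ln^2N$ for all large $N$.*

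In parts 2 and 3, $\eta$ does not depend on the rule, so the bounds hold even if the rule is designed for that $\eta$. The hard example is a thin negative strip inside a positive region. Small balls contain too few samples to detect the strip, and larger balls vote against it.

**Corollary 1.** *Under the same assumptions, Algorithm 1 has $\mathcal E(g)=\tilde\Theta(N^{-\min\{\theta,\sigma\}})$, and no voting rule has a better exponent. If $d\le2$, it is minimax optimal up to logarithmic factors. If $\beta=\infty$, it is minimax optimal up to logarithmic factors if and only if*

$$s\,[\,d-2+\alpha(2q+d)\,]\le(q+1)d.\tag{4}$$

Indeed, for $d\le2$ we have $\theta\le(s+1)/(2s+d)\le\sigma$. For $\beta=\infty$, (4) is equivalent to $\theta\le\sigma$. Its necessity follows from Theorem 3.3 of (Audibert and Tsybakov 2007): for a density bounded above and below on the cube, a local polynomial classifier has $\mathcal E(g)=\mathcal O(N^{-s(1+\alpha)/(2s+d)})$. This result also applies to the torus, viewed as a cube.

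**Remark 1.** If $d\ge2$ and $\beta=\infty$, the exact exponent is also determined for $0<\alpha\le1/q$ and $s>1/\alpha$. After enlarging $L$, the class is contained in that of smoothness $1/\alpha$, for which $\theta\ge\sigma$. The proof of Theorem 3(2) uses only $\alpha\le1/q$. Hence the rate is $\tilde\Theta(N^{-\sigma})$.

## 5 Slower Convergence Rate for Weights that Ignore the Labels

Define

$$s_0=\min\Big\{s,\frac{q+1}{1+\alpha}\Big\},\qquad \theta_0=\frac{s_0(1+\alpha)}{2s_0+d}.$$

**Theorem 4.** *Under the assumptions of Theorem 2, the following statements hold.*

1. *Under (F2), every linear voting rule has $\mathcal E(g)\ge cN^{-\theta_0}$. Under (F1), the same holds for weights that depend only on the rank and on $N$.*
2. *If $\beta=\infty$, the standard kNN classifier with $k\asymp N^{2s_0/(2s_0+d)}$ has $\mathcal E(g)=\mathcal O(N^{-\theta_0})$, with an additional factor $\ln N$ if $s(1+\alpha)=q+1$.*

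If $\beta=\infty$ and $s(1+\alpha)>q+1$, then $\theta_0<\min\{\theta,\sigma\}$. Algorithm 1 is then polynomially faster than all the rules in part 1. Such a rule cannot locate the thin strips, so it must use small balls nearly everywhere. The stopping rule can use large balls wherever the signal is weak.

## 6 Examples

Table 1 lists the exponents of $1/N$ for the uniform density on the torus, with $s=6$ and no margin condition. The second column is the second order guarantee of (Zhao and Lai 2021). The remaining columns are exact, by Theorems 2–4 and the local polynomial bound quoted above.

**Table 1:** Worst case exponents for $s=6$, $\alpha=0$.

| $d$ | Previous guarantee | Best linear voting rule | Adaptive kNN | Minimax |
|---|---|---|---|---|
| 1 | 0.400 | 0.429 | 0.462 | 0.462 |
| 2 | 0.333 | 0.375 | 0.429 | 0.429 |
| 3 | 0.286 | 0.333 | 0.400 | 0.400 |
| 4 | 0.250 | 0.300 | 0.375 | 0.375 |
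| 6 | 0.200 | 0.250 | 0.300 | 0.333 |

Gaussian and Laplace densities satisfy (F2) and (b) with $\beta=1$. For $\alpha=0$, the exponent of Algorithm 1 is therefore $\min\{s/(2s+d),3/(d+4)\}$, while that of any linear voting rule is at most $3/(d+6)$.

Under (F1), the density need not be continuous. For $\alpha=0$, the exponent is $\min\{s/(2s+d),2/(d+2)\}$. This is the minimax exponent for all $s\ge1$ if $d\le2$, and for $1\le s\le2d/(d-2)$ if $d\ge3$.

## 7 Conclusion

We have determined the worst case exponent of the adaptive kNN classifier for $s\ge q$ and $\alpha s\le1$, under conditions (F1) or (F2) and (b) on the density. It is the best exponent of any voting rule, and it is the minimax exponent in dimensions one and two. Our results do not cover smooth densities with $\alpha>1/2$. In particular, they are consistent with the limit $N^{-4/(d+4)}$ for nonnegative weights at a regular decision boundary (Samworth 2012), where $\alpha=1$. We have also not determined the optimal logarithmic factors.

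## Appendix

We write $\lesssim$ for inequality up to a constant, and $\lessapprox$ for inequality up to a constant times a power of $\ln N$. The constants $c,C$ may change from line to line.

### A Proof of Theorem 1

**The density.** Suppose that $\varphi\le f(x)<2\varphi$. Under (F2), $\ln(1+|\ln f|)$ is $K$-Lipschitz. Hence $|\ln f(y)-\ln f(x)|\lesssim\Lambda|y-x|$ for $|y-x|\le1$. Under either (F1) or (F2), it follows that

$$f(y)\asymp\varphi\quad\text{for }y\in\mathcal X,\ |y-x|\le c/\Lambda.\tag{5}$$

Moreover, for $0<t\le1/4$,

$$\mathrm P(X\in B(x,t))\gtrsim\varphi\,(t/\Lambda)^d,\qquad \big|\mathbb E[X-x\mid X\in B(x,t)]\big|\lesssim\Lambda t^q.\tag{6}$$

The first bound follows from (5). For the second, the trivial bound $t$ suffices if $q=1$ or $t>c/\Lambda$. Otherwise, use $\int_{B(x,t)}(y-x)\,dy=0$ and $|f(y)-f(x)|\lesssim\Lambda\varphi t$.

**The local scale.** By definition, $|D^j\eta(x)|\le L\lambda(x)^{s-j}$ for $0\le j\le m$, with equality for at least one $j$. Taylor's formula and (1) give

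$$|D^j\eta(y)-D^j\eta(x)|\lesssim t^{s-m}\lambda(x)^{s-j}\quad\text{if }|y-x|\le t\lambda(x),\ t\le1.\tag{7}$$

In particular, $\lambda(y)\asymp\lambda(x)$ for $|y-x|\le c\lambda(x)$.

The next lemma is the classical sublevel set estimate.

**Lemma 1.** *Let $j\ge1$, and let $u\in C^j(I)$ satisfy $|u^{(j)}|\ge H>0$ on a bounded interval $I$. Then $\{|u|\le a\}$ has length at most $C_j(a/H)^{1/j}$.*

*Proof.* If the set has length $z>0$, choose $j+1$ of its points at mutual distances at least $z/(2j)$. The divided difference at these points is at most $(j+1)a(2j/z)^j$ in absolute value. It also equals $u^{(j)}(\xi)/j!$ for some $\xi\in I$. ∎

**Lemma 2.** *Let $m\ge1$, $a,r>0$, and let $Q$ be a cube of side $b\le\ell$. Then*

$$E=\Big\{x\in Q:\ \ell\le\lambda(x)<2\ell,\ \ |\eta(x)|\le a,\ \ \max_{1\le j\le m}r^j|D^j\eta(x)|\ge a\Big\}$$

*has volume at most $Crb^{d-1}$.*

*Proof.* Choose a finite set $\mathcal V$ of unit vectors on which no nonzero homogeneous polynomial of degree $m(m+1)/2$ vanishes identically. Let $p_1,\ldots,p_m$ be homogeneous polynomials of degrees $1,\ldots,m$, each with supremum norm one on the sphere. Their product is nonzero, so $\max_{v\in\mathcal V}\min_j|p_j(v)|>0$. By compactness, this quantity is bounded below by a positive constant. Thus every $x$ has a direction $v\in\mathcal V$ such that

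$$|\partial_v^j\eta(x)|\ge c|D^j\eta(x)|\quad\text{for all }0\le j\le m.$$

Consequently, $E$ is covered by boundedly many sets

$$E_{v,j,J}=\{x\in E:\ |\partial_v^j\eta(x)|\ge car^{-j},\ \ |\partial_v^J\eta(x)|\ge c\ell^{s-J}\},$$

with $v\in\mathcal V$, $1\le j\le m$ and $0\le J\le m$.

Fix such a set and a line parallel to $v$. Split the intersection of the line with $Q$ into boundedly many segments of length at most $c'\ell$, with $c'$ small. Let $I$ be a segment that meets $E_{v,j,J}$, and let $u$ be the restriction of $\eta$ to $I$. By (7) and the bound $|D^j\eta|\lesssim\ell^{s-j}$ on $E$,

$$|u^{(J)}|\gtrsim\ell^{s-J}\ \text{ on }I,\qquad a/\ell^s\lesssim(r/\ell)^j.\tag{8}$$

We claim that $I\cap E_{v,j,J}$ has length $\lesssim r$. This is clear if $r\ge\ell$. For $r<\ell$, there are three cases.

- If $J=0$, then $\ell^s\lesssim a$, so (8) gives $\ell\lesssim r$.
- If $1\le J\le j$, Lemma 1 bounds the length by $C\ell(a/\ell^s)^{1/J}\lesssim\ell(r/\ell)^{j/J}\le r$.
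- If $J>j$, Rolle's theorem shows that $u^{(j)}$ takes each value at most $J-j$ times on $I$. Hence $\{|u^{(j)}|\ge car^{-j}\}$ is a union of at most $2m+1$ intervals. On each, Lemma 1 bounds the length of $\{|u|\le a\}$ by $Cr$.

The projection of $Q$ onto $v^\perp$ has measure $\lesssim b^{d-1}$. Fubini's theorem completes the proof. ∎

**Proof of (2).** Let $x\in A$. Since $C_0r^s\le a\le\min\{1,L(2\ell)^s\}$, we have $r\le\min\{1/4,\ell\}$ if $C_0$ is large. Since $\rho(x)<r$, there is $t\le r$ with

$$|\eta(B(x,t))-\eta(x)|>a/2.$$

Expand $\eta$ around $x$, and apply (6) to the linear term. As $r\le\ell\le1$ and $q\le\min\{2,s\}$,

$$a\lesssim\Lambda r^q\ell^{s-1}+\sum_{j=2}^mr^j\ell^{s-j}+r^s\lesssim\Lambda r^q\ell^{s-q}.$$

**Proof of (3).** The same expansion gives

$$a/2\le Cr^s+\sum_{j=1}^mr^j|D^j\eta(x)|.$$

For large $C_0$, the first term is at most $a/4$. Thus $m\ge1$ and $\max_{1\le j\le m}(Cr)^j|D^j\eta(x)|\ge2a$.

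Tile $\mathcal X$ by dyadic cubes of side $b\asymp\ell/\Lambda$, with a small implied constant. By (5) and (7), $f\asymp\varphi$ and $\lambda\asymp\ell$ on every cube $Q$ that meets $A$. Lemma 2, applied with $2a$ and $Cr$, gives

$$\mathrm P(X\in A\cap Q)\lesssim\varphi rb^{d-1}\lesssim\Lambda\frac r\ell\,\mathrm P(X\in Q).$$

For large $C_0$, the union of these cubes has probability at most $M(\varphi,\ell)$. Summing proves (3). The implied constants do not grow with $C_0$, so one choice of $C_0$ meets all the requirements. ∎

### B Proof of Theorem 2

The following lemma is the pointwise argument of (Balsubramani et al. 2019; Zhao and Lai 2021).

**Lemma 3.** *Let $N\ge3$, $\eta(x)\ne0$ and $p=\mathrm P(X\in B(x,\rho(x)))$. If $Np\,\eta(x)^2\ge34\ln^2N$, then Algorithm 1 differs from $\operatorname{sign}\eta(x)$ with probability at most $(N+2)e^{-\ln^2N/2}$.*

*Proof.* Suppose that $\eta(x)>0$, and let $k_0=\lceil16\ln^2N/\eta(x)^2\rceil\le Np/2$. Chernoff's bound gives $\mathrm P(T_{k_0+1}\ge\rho(x))\le e^{-Np/8}$.

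Given $T_{k+1}=t<\rho(x)$, $S_k$ is distributed as a sum of $k$ independent signs with mean $\eta(B(x,t))\ge\eta(x)/2$. By Hoeffding's inequality, each of the events

$$\{S_k<-\sqrt k\ln N,\ T_{k+1}<\rho(x)\}\quad(k\le k_0),\qquad\{S_{k_0}\le\sqrt{k_0}\ln N,\ T_{k_0+1}<\rho(x)\}$$

has probability at most $e^{-\ln^2N/2}$. If $T_{k_0+1}<\rho(x)$ and none of them occurs, the algorithm stops by $k_0$ and returns $+1$. ∎

**Two mass bounds.** The set $\{\eta=0,\lambda>0\}$ is Lebesgue null. Indeed, at each of its points, some partial derivative of order less than $m$ vanishes and has a nonzero gradient. The set is therefore covered by countably many $C^1$ hypersurfaces. Since $|\eta|\le L\lambda^s$, assumption (a) yields

$$M(\varphi,\ell)\lesssim\min\{\ell^{\alpha s},\ \mathrm P(f(X)\le C_0\varphi)\}.\tag{9}$$

Let $\tau=\min\{\theta,\sigma\}$. If $0<u\le1$, $\varphi\ge1/(2N)$ and $\{\varphi\le f<2\varphi\}$ is nonempty, then

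$$u^s\min\{u^{\alpha s},\ \mathrm P(f(X)\le C\varphi)\}\lessapprox(\varphi u^{2s+d})^\tau.\tag{10}$$

For $\beta=\infty$, this holds because $\varphi\asymp1$ and $s(1+\alpha)\ge\tau(2s+d)$. For $\beta<\infty$, bound the minimum by the geometric mean with weights $1-\tau/\beta$ and $\tau/\beta$. By (b), the left side is $\lessapprox u^{s+\alpha s(1-\tau/\beta)}\varphi^\tau$. The exponent of $u$ is at least $\tau(2s+d)$, since $\tau\le\theta$.

**Decomposition.** Call $x$ hard if $\eta(x)\neq0$ and the inequality assumed in Lemma 3 fails. The other points contribute less than any power of $1/N$. Points with $f(x)<1/N$ or $|\eta(x)|<1/N$ contribute $\lessapprox N^{-\tau}$, since $\tau\le\min\{\beta,1\}$.

At the remaining points, $\lambda(x)\gtrsim N^{-1/s}$. Split them into $\mathcal O(\ln^3N)$ groups according to the dyadic levels $\varphi,\ell,a$ of $f,\lambda,|\eta|$. In each group, $\Lambda\lesssim\ln N$. By (6), its hard points satisfy $\rho(x)<r$, in which $r$ is defined by

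$$n\varphi r^da^2=1,\qquad n=\frac{N}{C\ln^{d+2}N}.$$

It suffices to show that the hard points of each group contribute $\lessapprox n^{-\tau}$.

**Case 1: $a<C_0r^s$.** The contribution is $\lesssim a\min\{a^\alpha,\mathrm P(f(X)\le2\varphi)\}$. Apply (10) with $u=a^{1/s}\lesssim r$. Since $\varphi u^{2s+d}\lesssim1/n$, the required bound follows.

**Case 2: $a\ge C_0r^s$.** Put

$$\bar a=a/\ell^s,\qquad\bar r=r/\ell,\qquad\nu=n\varphi\ell^{2s+d},$$

so that $\nu\bar a^2\bar r^d=1$. If the group contains a hard point, (2) gives $\bar r\le1$ and $\bar r^s\le\bar a\lessapprox\bar r^q$. Also, $\bar a\le2^sL$. Therefore $\nu\gtrsim1$ and

$$\nu^{-1/(2q+d)}\lessapprox\bar r\le\nu^{-1/(2s+d)}.$$

The quantity $\bar a\bar r=\nu^{-1/2}\bar r^{1-d/2}$ is monotone in $\bar r$. Evaluating it at the endpoints,

$$\bar a\bar r\lessapprox\max\{\nu^{-\sigma},\ \nu^{-(s+1)/(2s+d)}\}\lesssim\nu^{-\tau}.$$

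The last step uses $\theta\le(s+1)/(2s+d)$, which follows from $\alpha s\le1$. By (3), (9) and (10), the contribution is

$$\lessapprox\bar a\bar r\,\ell^sM(\varphi,\ell)\lessapprox\nu^{-\tau}(\nu/n)^\tau=n^{-\tau}.\qquad∎$$

### C Proof of Theorem 3

Below, $c_0>0$ is small enough that all the constructed functions satisfy (1) and $|\eta|\le1/2$.

**Part 1.** We use Assouad's method. Let $\psi(x)=(1-4|x|^2)_+^s$. This function has Hölder smoothness $s$, and

$$\operatorname{vol}\{0<\psi<t\}\lesssim\min\{1,t^{1/s}\}\le t^\alpha.$$

For a finite family $\mathcal Q$ of grid cubes of side $b\le1$, with centers $z_Q$, and signs $\omega_Q$, define

$$\eta_\omega(x)=c_0b^s\sum_{Q\in\mathcal Q}\omega_Q\,\psi\big((x-z_Q)/b\big).\tag{11}$$

Suppose that $f$ varies by a bounded factor on each cube, and that the total probability $P_{\mathcal Q}$ of the cubes is $\lesssim b^{\alpha s}$. Then (a) holds, so $\eta_\omega\in\mathcal P$.

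Suppose also that $N\,\mathrm P(X\in Q)\,b^{2s}\lesssim1$ for each $Q$. Two sample distributions that differ in one sign then have a bounded Kullback–Leibler divergence $\mathrm{KL}$. The two error probabilities of any test between them sum to at least $e^{-\mathrm{KL}}/2$ (Tsybakov 2009, Lemma 2.6). Apply this to the prediction at each test point, and average over uniform signs. Every classifier then satisfies

$$\mathcal E(g)\gtrsim b^sP_{\mathcal Q}.\tag{12}$$

First take a dyadic $b\asymp N^{-1/(2s+d)}$ and $\lceil b^{\alpha s-d}\rceil$ cubes in $[0,1]^d$, where $f\asymp1$. This gives

$$\mathcal E(g)\gtrsim N^{-s(1+\alpha)/(2s+d)},\tag{13}$$

which proves the claim if $\beta=\infty$.

For $\beta<\infty$, consider the following two choices, with $b$ dyadic:

$$b\asymp N^{-1/(2s+d+\alpha s/\beta)},\ \ \varphi=Kb^{\alpha s/\beta};\qquad\qquad b\asymp c/\ln N,\ \ \varphi=1/N.$$

In both cases, (b) gives $\mathrm P(\varphi/N\le f(X)\le\varphi)\gtrapprox\varphi^\beta$. By (5), $f$ varies by a bounded factor on each grid cube that meets this set. Each such cube has probability $\lesssim\varphi b^d\lesssim b^{\alpha s}$. We can therefore select a finite family with

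$$\min\{b^{\alpha s},\varphi^\beta\}\lessapprox P_{\mathcal Q}\lesssim b^{\alpha s}.$$

Since $N\varphi b^{2s+d}\lesssim1$, (12) applies. The two choices give the two exponents in the definition of $\theta$.

**Part 2.** Let $\kappa=1/(16\sqrt d)$. Choose a smooth $\chi_0:\mathbb R\to[0,1]$ that equals one on $[-\kappa,\kappa]$ and vanishes outside $(-2\kappa,2\kappa)$. Then $\chi(x)=\prod_i\chi_0(x_i)$ vanishes outside $B(0,1/8)$.

Under (F1), let $z=(0,1/2,\ldots,1/2)$. Under (F2), let $z$ be any point of $[-1,2]^d$. For small $h>0$, define

$$\eta_{z,h}(z+x)=c_0\big\{\chi(x)(x_1^q-h^q)+1-\chi(x)\big\}.\tag{14}$$

On the torus, use this formula for $x\in[-1/2,1/2)^d$. Note that $x_1^q\ge0$ for $z+x\in\mathcal X$, and that (1) holds uniformly in $h$.

To check (a), suppose that $|\eta_{z,h}(z+x)|<c_0t$, with $t$ small. Then $\chi x_1^q+1-\chi<t+h^q$, so $\chi>1/2$ and $|x_1|<\kappa$. In this range, $\chi$ does not depend on $x_1$. For fixed $x_2,\ldots,x_d$, the number $x_1^q$ is thus confined to an interval of length $4t$. Hence

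$$\mathrm P(|\eta_{z,h}(X)|<c_0t)\lesssim t^{1/q}\le t^\alpha,$$

and $\eta_{z,h}\in\mathcal P$.

Consider the strip

$$G_{z,h}=\{z+x\in\mathcal X:\ |x_1|\le h/2,\ \ |x_i|\le\kappa\text{ for }i\ge2\}.$$

It has probability $\asymp h$, and $\eta_{z,h}\le-c_0h^q/2$ on it. Fix a test point in the strip, and let $\mu(r)$ be the conditional mean of $Y$ given that $X$ is at distance $r$ from it. We claim that

$$\mu(r)\ge c_0\big(c_1\min\{r,1\}^q-h^q\big)\tag{15}$$

for a constant $c_1\in(0,1]$. If $r>1/4$, the sphere misses $B(z,1/8)$, so $\mu(r)=c_0$. If $r\le1/4$, then $f\asymp1$ and $\eta_{z,h}(z+y)\ge c_0(|y_1|^q-h^q)$ on the part of the sphere in $\mathcal X$. A fixed fraction of the sphere lies in $\mathcal X$ and has $|y_1|\ge r/2$. This proves (15).

Given the distances, the ordered labels are independent, with means

$$\mu(T_i)\ge-c_0h^q\,\mathbf 1(T_i\le Ch).$$

By monotonicity, lowering the means to these bounds cannot increase the probability that a voting rule predicts $+1$. The divergence of the resulting label distribution from independent fair signs is at most $c_0^2h^{2q}\#\{i:T_i\le Ch\}$. Its expectation is $\lesssim Nh^{2q+d}$.

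Take $h=cN^{-1/(2q+d)}$ with $c$ small. By Pinsker's and Jensen's inequalities, the expected total variation distance is at most $1/4$. Under fair signs, a voting rule predicts $+1$ with probability $1/2$. It therefore errs with probability at least $1/4$ throughout the strip, and

$$R-R^*\gtrsim h^{q+1}\asymp N^{-\sigma}.$$

**Part 3.** In (14), replace $h$ by $H(x_2)=c_2e^{-1/|x_2|}$, with $H(0)=0$ and $c_2$ small. The resulting function is infinitely differentiable. The verification of (a) is unchanged, because it fixes $x_2$.

Consider a test point $z+x\in\mathcal X$ with $|x_1|\le H(x_2)/2$ and $|x_i|\le\kappa$ for $i\ge2$. Since $H$ is $c_2$-Lipschitz,

$$H(y_2)^q\le2H(x_2)^q+2c_2^qr^q$$

on the sphere of radius $r$. For small $c_2$, (15) therefore holds with $c_1/2$ in place of $c_1$ and $2H(x_2)^q$ in place of $h^q$.

Let $h=cN^{-1/(2q+d)}$. The test points above with $h/2\le H(x_2)\le h$ have probability $\gtrsim h/\ln^2(1/h)$, and $\eta\le-ch^q$ at each of them. By the argument of part 2, the error probability at each is at least $1/4$. This proves the claim. ∎

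### D Proof of Theorem 4

**Part 1.** If $s_0=s$, the result is (13). Suppose therefore that $s_0(1+\alpha)=q+1$.

We first record an anticoncentration bound. Given the distances and the weights, let $Z$ be the centered version of $W=\sum_iw_iY^{(i)}$, and let $v^2=\mathbb EZ^2$. If $|\eta|\le1/2$, then $v^2\ge\frac34\sum_iw_i^2$. Each label has kurtosis at most $7/3$, so $\mathbb EZ^4\le3v^4$. Hölder's inequality gives $\mathbb EZ_+=\mathbb E|Z|/2\ge v/4$. On the other hand, $\mathbb EZ_+\le v/8+v\,\mathrm P(Z>v/8)^{1/2}$. The same applies to $-Z$, and hence

$$\mathrm P(Z>v/8)\ge1/64,\qquad \mathrm P(Z<-v/8)\ge1/64.\tag{16}$$

Put $t=N^{-1/(2s_0+d)}$ and $n_t=CNt^d$. By Markov's inequality, we can choose $C$ so that any given ball of radius $t$ contains more than $n_t$ samples with probability at most $1/4$. For a test point $x$, define

$$p(x)=\mathrm P\Big(\sum_iw_i^2\ge\frac1{4n_t}\Big).$$

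This function does not depend on $\eta$.

*Case 1: $\int_{[0,1]^d}p\ge1/4$.* Choose a dyadic $b$ with $b^s\asymp t^{s_0}$ and $c_0b^s\le1/(32\sqrt{n_t})$. Shift the grid of side $b$ uniformly at random, and select uniformly $\lceil b^{\alpha s-d}\rceil$ of its cubes that meet $[0,1]^d$.

Let $G$ be the set of points of $[0,1]^d$ within distance $b/4$ of a selected center. Every point of $[0,1]^d$ belongs to $G$ with probability $\gtrsim b^{\alpha s}$. Some realization therefore has $\int_Gp\gtrsim b^{\alpha s}$.

Use (11) with these cubes and all signs positive. Since $f\le K$ and the cubes have total volume $\lesssim b^{\alpha s}$, this function belongs to $\mathcal P$. It satisfies $\eta\asymp b^s$ on $G$. On the event defining $p(x)$, the conditional mean of $W$ is at most $c_0b^s\le v/8$. By (16), the error probability at $x\in G$ is at least $p(x)/64$. Thus

$$\mathcal E(g)\gtrsim b^{s(1+\alpha)}\asymp N^{-\theta_0}.$$

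*Case 2: $\int_{[0,1]^d}p<1/4$.* By the Cauchy–Schwarz inequality, with probability at least $3/4-p(x)$, the neighbors within distance $t$ have total weight at most $1/2$. Choose $h\asymp t$ with $h^q\le c_1t^q/2$. We can find $z$ such that

$$\int_{G_{z,h}}(3/4-p)_+\gtrsim h.$$

Under (F2), this follows by averaging over $z$. Under (F1), the weights are fixed, so $p\equiv0$ and the prescribed $z$ works.

Take $\eta=\eta_{z,h}$. For a test point in the strip, on the event just described, (15) shows that the conditional mean of $W$ is nonnegative. By (16), the rule then errs with conditional probability at least $1/64$. Therefore

$$\mathcal E(g)\gtrsim h^{q+1}\asymp N^{-\theta_0}.$$

**Part 2.** Let $r=C(k/N)^{1/d}$, with $C$ chosen so that $\mathrm P(X\in B(x,r))\ge2k/N$ for all $x\in\mathcal X$. If $\rho(x)\ge r$, the conditioning argument in Lemma 3 bounds the error probability by $e^{-k\eta(x)^2/8}+e^{-k/4}$. Summing over dyadic levels of $|\eta|$ and using (a), these points contribute $\lesssim k^{-(1+\alpha)/2}$. Points with $|\eta|<2C_0r^s$ contribute $\lesssim r^{s(1+\alpha)}$.

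For the remaining points, apply Theorem 1 and (9). There are boundedly many levels $\varphi$, and $\Lambda\lesssim1$. With sums over dyadic values, their contribution is at most a constant times

$$\sum_{r\le\ell\le1}\ \sum_{a\lesssim r^q\ell^{s-q}}a\,\frac r\ell\,\ell^{\alpha s}\lesssim r^{q+1}\sum_{r\le\ell\le1}\ell^{s(1+\alpha)-q-1}.$$

This is $\lesssim r^{s_0(1+\alpha)}$, with an additional factor $\ln(1/r)$ if $s(1+\alpha)=q+1$. The stated choice of $k$ makes both $k^{-(1+\alpha)/2}$ and $r^{s_0(1+\alpha)}$ of order $N^{-\theta_0}$. ∎
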